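# Additive Loss Bounds for Multiple Kernel Learning Require Nearly Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a convex combination of $d$ out of $p$ base kernels separates the data with margin $\gamma$. For large $p$, a search through all subsets of $d$ kernels learns from $O(d\log p)$ examples, while convex multiple kernel learning (MKL) learns from $O(\gamma^{-2}\log p)$. We show that efficient algorithms cannot attain the first, *additive*, rate. The results assume exponential hardness of sparse noisy linear equations, and apply to arbitrary learners on noiseless data. First, the *multiplicative* rate $\gamma^{-2}\log p$ is optimal for polynomial time, up to a constant factor, even when $d$ is polynomially smaller than $\gamma^{-2}$. Second, any learner that uses $\mathrm{poly}(d)\log p$ examples, plus an arbitrary function of $d$ and $\gamma$, needs time $p^{d/\mathrm{polylog}\,d}$. In polynomial time, the coefficient of $\log p$ can be forced up to $2^{d^{\Omega(1)}}$. The last statement also holds for sparse halfspaces over the Boolean cube.

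## 1 INTRODUCTION

A recurring question in the theory of MKL is whether the cost of choosing the kernel adds to the margin term or multiplies it. Srebro and Ben-David (2006) proved an additive bound that is linear in the number $p$ of base kernels. Cortes et al. (2010) reduced this dependence to $\log p$, but multiplied it by $\gamma^{-2}$.

Hussain and Shawe-Taylor (2011) sought both advantages at once. Their Rademacher bound for the whole convex hull was later corrected to a multiplicative one (Hussain et al., 2011). Their counting bound for combinations of $d$ kernels stands, and has complexity $d\log p+\gamma^{-2}$ up to logarithms of the sample size and margin. To benefit from it, an algorithm must find a sparse combination. The convex program need not do so, and enumeration takes time about $p^d$. Can some other efficient algorithm, with any kind of output, match the additive bound?

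Earlier lower bounds do not answer this question.

- For sparse linear regression, Zhang et al. (2014) require a sparse output. For unrestricted outputs, Kelner et al. (2024) and Buhai et al. (2024) give evidence from negatively spiked sparse PCA that roughly $d^2$ examples are needed. These are the closest results to ours.
- Daniely et al. (2013) treat agnostic learning with sparse inputs.
- Servedio (2000) obtains gaps for cryptographically designed concept classes.
- Vardi (2026) proves hardness for juntas and intersections of sparse halfspaces. A single halfspace is learnable in polynomial time, so there the issue is the number of examples.

We give a negative answer under a cryptographic assumption. Section 2 describes the results, and Section 3 gives the assumption and the shared tools. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 OUR CONTRIBUTION

Fix $d$ and $\gamma$, let $p$ grow, and consider the number $m$ of examples needed for error $1/4$. Under Assumption 1 below, the picture is as follows.

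| Result | Range | Examples | Time |
|---|---|---|---|
| Hussain and Shawe-Taylor (2011) | all $d,\gamma$ | $O(d\log p)$ | $p^{d+O(1)}$ suffices |
| Cortes et al. (2010) | all $d,\gamma$ | $O(\gamma^{-2}\log p)$ | $p^{O(1)}$ suffices |
| Theorem 2 | $d=\gamma^{-2+\theta}$ | $c\gamma^{-2}\log p$ | $p^{\sqrt d}$ is necessary |
| Corollary 1 | $\gamma=2^{-\mathrm{polylog}K}/d$ | $Kd\log p$ | $p^{d/\mathrm{polylog}K}$ is necessary |

Here $c,\theta>0$ are constants, and the lower bounds measure time by circuit size.

Theorem 2 matches the bound of Cortes et al. (2010) in a range where exhaustive search does better by a factor of order $\gamma^{-\theta}$.

Corollary 1 covers far sparser combinations. Call a learner *additive* if, for each fixed $d$ and $\gamma$, it uses
$$m\le \mathrm{poly}(d)\log p+o(\log p)$$
examples, where the polynomial does not depend on $\gamma$. This permits any additive margin term. Taking $K$ polynomial in $d$ shows that every additive learner needs time $p^{d/\mathrm{polylog}\,d}$. Enumerating the subsets in the counting bound is therefore optimal up to a polylogarithmic factor in the exponent.

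The proofs encrypt a long string of labels into the base kernels, so that decryption consists of adding up $d$ secretly chosen functions. For the second result, we design an encryption step that can be applied repeatedly to its own key.

Several ingredients are borrowed:

- Expanding short keys into correlated shares by noisy linear equations is the idea of pseudorandom correlation generators (Boyle et al., 2019). Dao et al. (2023) compute on shares using sparse equations.
- Compressing sparse errors into the key follows Jain et al. (2021).
- Evaluating a polynomial from points on a line follows Shamir (1979) and Beaver and Feigenbaum (1990).

What we add is a construction whose decryption stays linear *over the reals* under composition, although each key is short enough for the learner to enumerate.

## 3 PRELIMINARIES

We write $\log$ for the base two logarithm and $[n]=\{1,\dots,n\}$. Throughout, $d$ and $\gamma$ are fixed as $p\to\infty$. Asymptotic notation in the proofs may depend on these fixed parameters.

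For a kernel $\kappa$, let $\mathcal F_\kappa$ be the unit ball of its reproducing kernel Hilbert space. Our lower bounds hold even for the following restricted problem, in which the input distribution is known.

**Definition 1.** A *$(d,\gamma)$-instance* consists of a domain $[D]$ with $D\le(\log p)^2$, labels $y\in\{\pm1\}^D$, and $p$ kernels on $[D]$. The kernels satisfy $\kappa_j(x,x)\le1$ and have rational values of at most $\log p$ bits. For some convex combination $\kappa$ of at most $d$ of them, there is $f\in\mathcal F_\kappa$ with $y_xf(x)\ge\gamma$ for all $x$.

A *$(d,\gamma)$-learner* is a randomized Boolean circuit that receives all $p$ kernel matrices and $m$ independent uniform examples $(x,y_x)$, and outputs a label for each point. On every $(d,\gamma)$-instance, its error must be at most $1/4$ with probability at least $1/2$.

### 3.1 The assumption

A *pattern* is a list of $N$ rows, each naming six variables. It is *$\varepsilon$-expanding* if, in every nonempty set of at most $\varepsilon N$ rows, some variable occurs exactly once. Two sequences of distributions are *$T$-indistinguishable* if circuits of size $T$ distinguish them with advantage $o(1)$.

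**Assumption 1 (sparse learning parity with noise).** *There is an integer $a\ge1$ with the following property. Fix $\varepsilon\in(0,1/2]$ and a prime $q\ge\varepsilon^{-1/20}$, and take any sequence of $\varepsilon$-expanding patterns with $N\to\infty$. Form a matrix $A$ by filling the pattern with independent uniform nonzero elements of $\mathbb F_q$. Let $z$ be a uniform vector. Let the entries of $\xi$ be independent, each uniform with probability $\varepsilon$ and zero otherwise. Then $(A,Az+\xi)$ is $2^{\varepsilon^aN}$-indistinguishable from $(A,U)$, where $U$ is uniform and independent of $A$.*

The problem goes back to Alekhnovich (2003). Applebaum et al. (2017) conjecture that, for sparse matrices over prime fields, its hardness is exponential in the size of the smallest linearly dependent set of rows. Assumption 1 is a quantitative version of that conjecture, restricted to random coefficients. The requirement that the exponent depend polynomially on $\varepsilon$ is part of our formulation.

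Unconditionally, any $\varepsilon N$ entries of $Az+\xi$ are uniform, and every nonzero linear test has bias at most $e^{-\varepsilon^2N}$. Some assumption is unavoidable, since a sparse combination could be found efficiently if $\mathrm P=\mathrm{NP}$. We use Assumption 1 only for the patterns of Section 3.3.

### 3.2 Concealed labels

Let $D\to\infty$ with $D=O(\log p)$, and let $y\in\{\pm1\}^D$ be uniform. Consider random functions $\phi_1,\dots,\phi_p:[D]\to[-1,1]$, which may depend on $y$ and have rational values of bounded bit length.

**Definition 2.** The pair $(\phi,y)$ is *$T$-concealing* if it is $T$-indistinguishable from a pair $(\tilde\phi,y)$ in which $\tilde\phi$ is independent of $y$. It is *$(d,\gamma)$-separating* if, with probability $1-o(1)$, the average $f$ of some set of at most $d$ of the functions satisfies $y_xf(x)\ge\gamma$ for all $x$.

**Lemma 1.** *Let $E\ge1$, and let $(\phi,y)$ be $p^{3E}$-concealing. Every randomized circuit of size $p^{2E}$ that labels $[D]$ from $\phi$ and at most $D/4$ examples has error above $1/4$ with probability $1-o(1)$. If the pair is also $(d,\gamma)$-separating, then for large $p$ no $(d,\gamma)$-learner of size $p^E$ uses at most $D/4$ examples.*

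*Proof.* Consider the test that draws the examples, runs the circuit, and accepts if the error is at most $1/4$. Its size is at most $p^{3E}$. On $(\tilde\phi,y)$, at least $3D/4$ labels are unseen and independent of the output, so the test accepts with probability $o(1)$. The same therefore holds on $(\phi,y)$.

For the second claim, put $\kappa_j(x,x')=\phi_j(x)\phi_j(x')$. The average of these kernels over a set $I$ has feature map $(\phi_j/\sqrt{|I|})_{j\in I}$. The unit weight vector with equal positive entries gives the average of the $\phi_j$ over $I$. We thus have a $(d,\gamma)$-instance with probability $1-o(1)$. Forming the kernel matrices costs $p\,\mathrm{polylog}\,p$, so a learner would contradict the first claim. □

### 3.3 An expanding pattern

Part (b) of the next lemma uses the storage technique of Upfal and Wigderson (1987) and Buhrman et al. (2002).

**Lemma 2.** *Let $s,\ell$ be positive integers with $u=\ell/(2^{13}s)\ge1$. There are five-element sets $\Gamma(\rho)\subset[\ell]$, for $\rho\in[s\ell]$, with two properties.*

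*(a) If $1\le|U|\le u$, some position belongs to exactly one of the sets $\Gamma(\rho)$, $\rho\in U$.*

*(b) For every $c\in\mathbb F_q^{s\ell}$ with at most $u/4$ nonzero entries, there is $\hat c\in\mathbb F_q^\ell$ such that, for every $\rho$, at least three entries of $\hat c$ in $\Gamma(\rho)$ equal $c_\rho$.*

*Proof.* Write $\Gamma(U)=\bigcup_{\rho\in U}\Gamma(\rho)$. We first arrange that
$$|\Gamma(U)|\ge3|U|\qquad\text{whenever }|U|\le u. \tag{1}$$
Choose the sets independently and uniformly. For $|U|=k$, expose their $5k$ elements in turn. Each repeats an earlier one with conditional probability at most $6k/\ell$, and failure requires at least $2k$ repeats. The total failure probability is at most
$$\sum_{1\le k\le u}\binom{s\ell}{k}2^{5k}\Big(\frac{6k}{\ell}\Big)^{2k}\le\sum_{1\le k\le u}\Big(\frac{1152\,e\,sk}{\ell}\Big)^k\le\sum_{k\ge1}0.39^k<1.$$

If (a) failed, we would have $|\Gamma(U)|\le5|U|/2$, contrary to (1).

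For (b), let $U$ start as the support of $c$, of size $k\ge1$. While some $\rho\notin U$ has at least three positions in $\Gamma(U)$, add it to $U$. If $|U|$ reached $4k$, then $|\Gamma(U)|\le5k+2\cdot3k<12k$, contrary to (1). So the process stops with $|U|<u$.

By (1) and Hall's theorem, we can assign to each $\rho\in U$ three positions in $\Gamma(\rho)$, with no position assigned twice. Write $c_\rho$ in these positions and zero everywhere else. Each $\rho\notin U$ has $c_\rho=0$ and at least three positions outside $\Gamma(U)$, as required. □

Let $P$ be a power of two, let $2\le t\le P$, and let $s,\lambda,\ell$ be integers with $P\lambda=s\ell$. Only $\lambda$ and $\ell$ will grow with $p$. Fix distinct $\omega_0,\dots,\omega_{t-1}\in\mathbb F_P$.

There are $tP$ *blocks*, indexed by $\{0,\dots,t-1\}\times\mathbb F_P$. There are $P^2$ *committees* $e=(\alpha,\beta)\in\mathbb F_P^2$, and member $\tau$ of committee $e$ is the block $(\tau,\alpha\omega_\tau+\beta)$. Each block belongs to $P$ committees, and two blocks share at most one. The committees with a given $\alpha$ partition the blocks.

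Each block $j$ has a *key* $z_j$ of $\ell$ variables. Each committee $e$ has $\lambda$ *mask* variables $v_{e,i}$. There is one row for each triple $\rho=(e,\tau,i)$, and it is *owned* by member $\tau$ of $e$. Thus $N=tP^2\lambda$, and each block owns $s\ell$ rows. Row $\rho$ names $v_{e,i}$ and the five positions $\Gamma(\rho)$ of its owner's key, with Lemma 2 applied separately to each block.

**Lemma 3.** *This pattern is $\varepsilon$-expanding for every $\varepsilon\le(2^{26}s^4t)^{-1}$.*

*Proof.* We use the distance argument of Tanner (1981). Let $U$ be a nonempty set of rows in which no variable occurs exactly once. By Lemma 2(a), a block that owns a row of $U$ owns more than $u$ of them.

Fix such a block. Its rows in $U$ involve more than $u/\lambda$ committees. Mask variables must repeat, so each of these committees has another member owning a row of $U$. These members are distinct. Hence $|U|>u^2/\lambda=N/(2^{26}s^4t)$. □

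Scaling a row preserves the distribution of its noise. We may therefore write the noisy equations on this pattern as
$$w_\rho=A_\rho(z_j)-v_{e,i}+\xi_\rho,\qquad\rho=(e,\tau,i), \tag{2}$$
where $j$ owns $\rho$ and $A_\rho$ is a public linear form in five entries of $z_j$.

## 4 MULTIPLICATIVE LOWER BOUND FOR SPARSE MKL

Equation (2) lets two blocks obtain vectors with a prescribed difference modulo $q$. We need that difference over the integers. Listing the coordinates that wrap around would cost more than $1/q$ bits per coordinate. The next lemma reduces the cost to $O(1/q^2)$, which is what produces the exponent two of the margin. The same quadratic saving underlies the spherical cubes of Kindler et al. (2008).

**Lemma 4.** *Fix a prime $q\ge2^{13}$ and put $M=(q-1)/2$. For large $\lambda$, there are a set $\mathcal I$ of at most $2^{80\lambda/q^2}$ hints and a map*
$$\psi:\mathbb F_q^\lambda\times\mathcal I\to\{-M,\dots,M\}^\lambda$$
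*with the following property. For all $v\in\mathbb F_q^\lambda$ and $\sigma\in\{\pm1\}^\lambda$, there are hints $\iota_+,\iota_-$ such that, over the integers,*
$$\psi(v+\sigma,\iota_+)-\psi(v-\sigma,\iota_-)=2\sigma.$$

*Proof.* Let $\pi$ be the distribution on the integers proportional to $\max(0,M-|k|)^2$, and let $H$ be its entropy in nats. Its normalizing constant is at least $2M^3/3\ge q^3/13$. The distribution $\pi'(k)=(\pi(k-1)+\pi(k+1))/2$ is supported on $[-M,M]$. Bounding relative entropy by the chi-squared divergence gives
$$\sum_k\pi(k)\ln\frac{\pi(k)}{\pi'(k+1)}\le\sum_k\frac{(\pi(k)-\pi(k+2))^2}{2(\pi(k)+\pi(k+2))}\le\sum_k\Big(\sqrt{\pi(k)}-\sqrt{\pi(k+2)}\Big)^2\le\frac{52}{q^2}.$$
The last sum has at most $q$ nonzero terms, each at most $52/q^3$. By symmetry, the same bound holds with $\pi'(k-1)$.

Define
$$X=\big\{\nu\in\mathbb Z^\lambda:\pi'^{\otimes\lambda}(\nu)\ge e^{-\lambda(H+53/q^2)}\big\},\qquad X_\sigma=\{\nu:\nu+\sigma\in X,\ \nu-\sigma\in X\}.$$
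Both sets lie in $[-M,M]^\lambda$, so they inject into $\mathbb F_q^\lambda$. Clearly $|X|\le e^{\lambda(H+53/q^2)}$.

Draw $\nu$ from $\pi^{\otimes\lambda}$. By the law of large numbers, uniformly in $\sigma$, with probability at least $1/2$ we have both $\nu\in X_\sigma$ and $\pi^{\otimes\lambda}(\nu)\le e^{-\lambda(H-1/q^2)}$. Hence $|X_\sigma|\ge\frac12e^{\lambda(H-1/q^2)}$.

Form $\mathcal C\subset\mathbb F_q^\lambda$ by including each point independently with probability $e^{-\lambda(H-2/q^2)}$. For fixed $v$ and $\sigma$, Chernoff bounds show that the following hold except with probability doubly exponentially small in $\lambda$:
$$(v-X_\sigma)\cap\mathcal C\ne\emptyset,\qquad|(v-X)\cap\mathcal C|\le2e^{55\lambda/q^2}\le2^{80\lambda/q^2}.$$
There are only $(2q)^\lambda$ pairs $(v,\sigma)$, so some $\mathcal C$ satisfies all these conditions.

Let $\psi(v,\iota)$ be entry $\iota$ of the list $\{\nu\in X:v-\nu\in\mathcal C\}$, or zero if the list is too short. Given $v$ and $\sigma$, choose $\nu\in X_\sigma$ with $v-\nu\in\mathcal C$. Then $\nu+\sigma$ is on the list of $v+\sigma$, and $\nu-\sigma$ is on the list of $v-\sigma$. □

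We also use two classical results.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold whenever $1\le n\le c_1P$.*

*(a) (Schechtman, 1981; Litvak et al., 2005.) Some $G\in\{\pm1\}^{n\times P}$ satisfies $\|G^\top\mu\|_1\ge c_1P\|\mu\|_2$ for all $\mu\in\mathbb R^n$.*

*(b) (Spencer, 1985; Lovász et al., 1986.) For all $G\in\{\pm1\}^{n\times P}$ and $\bar\sigma\in[-1,1]^P$, some $\sigma\in\{\pm1\}^P$ satisfies $\|G(\sigma-\bar\sigma)\|_\infty\le c_2\sqrt P$.*

Take $G$ from (a). For $y\in\{\pm1\}^n$, the minimax theorem gives
$$\max_{\bar\sigma\in[-1,1]^P}\ \min_k\ y_k(G\bar\sigma)_k=\min_\mu\big\|G^\top(y_k\mu_k)_k\big\|_1\ge c_1P/\sqrt n,$$
where $\mu$ ranges over probability vectors. Let $n=\lfloor c_3P\rfloor$ for a small absolute constant $c_3>0$. For large $P$, rounding by (b) then gives:
$$\text{for every }y\in\{\pm1\}^n\text{ there is }\sigma\in\{\pm1\}^P\text{ with }y_k(G\sigma)_k\ge\sqrt P\text{ for all }k. \tag{3}$$

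**Theorem 2.** *Under Assumption 1 there are constants $c,\theta>0$ such that the following holds. Fix a sufficiently small $\gamma>0$, and let $d=\lceil\gamma^{-2+\theta}\rceil$. For all large $p$, no $(d,\gamma)$-learner of size $p^{\sqrt d}$ uses at most $c\gamma^{-2}\log p$ examples.*

*Proof.* **Parameters.** Let $\theta=1/(20a)$, and choose a prime $q$ with
$$\frac1{2\gamma\sqrt d}\le q\le\frac1{\gamma\sqrt d}.$$
For small $\gamma$, we have $q\ge2^{13}$ and $q^{20a}\le\gamma^{-1/2}\le\sqrt d$.

Let $P$ be the largest power of two not exceeding $d/2$. Use the pattern of Section 3.3 with $t=2$, $s=q^3$ and $\varepsilon=q^{-20}$. It is $\varepsilon$-expanding by Lemma 3. Let $\lambda$ be the largest multiple of $q^3$ for which
$$2P\cdot2^{82P\lambda/q^2}\le p. \tag{4}$$
Then $P\lambda\ge q^2\log p/83$ for large $p$.

The domain consists of the triples $(\alpha,i,k)\in\mathbb F_P\times[\lambda]\times[n]$. Its size satisfies $D=nP\lambda\ge4c\gamma^{-2}\log p$ for an absolute constant $c>0$.

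**Encoding the labels.** Index the columns of $G$ by $\beta\in\mathbb F_P$. For each $(\alpha,i)$, use (3) to choose signs $\sigma_{(\alpha,\beta),i}$ such that
$$y_{\alpha,i,k}\sum_\beta G_{k\beta}\,\sigma_{(\alpha,\beta),i}\ge\sqrt P\qquad\text{for all }k.$$
Draw the equations (2), and put $b_\rho=(2\tau-1)\sigma_{e,i}-w_\rho$. Then
$$A_\rho(z_j)+\xi_\rho+b_\rho=v_{e,i}+(2\tau-1)\sigma_{e,i}. \tag{5}$$

**The base functions.** A *candidate* for block $j$ consists of:

- a value for its key;
- a noise vector on its rows, with at most $2\varepsilon P\lambda$ nonzero entries;
- one hint for each of its $P$ committees.

The first two items have at most $q^\ell$ and $(eq/2\varepsilon)^{2\varepsilon P\lambda}$ values, and both numbers are at most $2^{P\lambda/q^2}$. By (4), there are at most $p$ pairs of a block and a candidate.

Take a candidate $\zeta$ for a block $j$ with first index $\tau$. For each committee $e$ containing $j$, evaluate the left side of (5) at the candidate for all $i$. Apply $\psi$ to the resulting vector with the candidate's hint, and call the result $\nu_e$. Define
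$$\phi_{j,\zeta}(\alpha,i,k)=(2\tau-1)\,G_{k\beta}\,\nu_{e,i}/M\in[-1,1],$$
where $e=(\alpha,\beta)$ is the committee containing $j$ with the given $\alpha$. Add zero functions to bring the total to $p$.

**Separation.** With probability $1-o(1)$, the true noise on every block has at most $2\varepsilon P\lambda$ nonzero entries. Choose for each block its true key, its true noise, and the hints given by Lemma 4. The two members of committee $e$ together contribute $2G_{k\beta}\sigma_{e,i}/M$. The average of the $2P\le d$ chosen functions therefore has margin at least
$$\frac1{M\sqrt P}\ge\frac1{q\sqrt d}\ge\gamma.$$

**Concealment.** The functions depend only on $(A,b)$. For small $\gamma$, the table of $\psi$ has at most $p^{1/2}$ entries, so all the functions are computed by a circuit of size $p^2$. If $w$ is replaced by a uniform vector, $(A,b)$ becomes independent of $y$. Moreover,
$$\varepsilon^aN=2P^2\lambda/q^{20a}\ge4\sqrt d\log p.$$
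The labels and the signs $\sigma$ are independent of (2), so they can be fixed inside a distinguishing circuit by averaging. Assumption 1 thus shows that the pair is $p^{3\sqrt d}$-concealing. Lemma 1 completes the proof. □

## 5 THE COST OF AN ADDITIVE BOUND FOR MKL

One use of (2) gains a factor limited to a small power of $d$. To go further, we encrypt the keys of one construction using another. Decryption must then supply nonlinear functions of the hidden keys while remaining a sum over blocks. The following definition captures what we need to preserve.

**Definition 3.** A *table* over $\mathbb F_q$ is a list of strings of equal length, called its blocks. Its *size* is its total number of symbols. A *$k$-local form* is a finite sum of integer-valued terms, each depending on at most $k$ symbols of a single block. Its *weight* is the sum of the supremum norms of its terms.

The next lemma replaces a table by one that is $t$ times smaller.

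**Lemma 5.** *Let $P\ge t\ge2^{13}$ be powers of two, and let $q\in[t^{11},2t^{11}]$ be prime. Draw the equations (2) with $s=t^4$ and $\varepsilon=t^{-20}$. Let $Z'$ be a table with $P^2$ blocks and size $2t^2P\ell$, over a field with at most $t^{23}$ elements. Let $k\ge1$ satisfy $23k<t$.*

*Then there are a table $Z$ over $\mathbb F_q$, with $tP$ blocks and size $2tP\ell$, and a vector $b$, such that:*

*(a) $Z$ depends only on the randomness in (2), and $b+w$ depends only on $Z'$.*

*(b) Given only $(A,b)$, any $k$-local form $\Phi'$ can be converted into a $230k$-local form $\Phi$ of at most $t^{299k}$ times the weight. With probability $1-o(1)$ as $\ell\to\infty$, every such pair satisfies*
$$\Phi(Z)=(23k)!\;\Phi'(Z').$$

*Each term of $\Phi'$ produces a bounded number of terms of $\Phi$, each involving a bounded number of entries of $(A,b)$.*

*Proof.* **The vector $b$.** Index the blocks of $Z'$ by committees. Each has $2t^2\ell/P=2\lambda/t^2$ symbols. Write each symbol with 23 digits in base $t$, and replace each digit by its indicator vector of length $t$. This takes $46\lambda/t\le\lambda$ bits per block. After padding, block $e$ becomes a vector $\sigma_e\in\{0,1\}^\lambda$. Put
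$$b_\rho=\tau\sigma_{e,i}-w_\rho,\qquad\rho=(e,\tau,i).$$

**The table $Z$.** Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $\bar v_{e,i}=v_{e,i}$ if $v_{e,i}\le q-t$, and let $\bar v_{e,i}=0$ otherwise. Define corrections
$$c_\rho=\xi_\rho+\bar v_{e,i}-v_{e,i}\in\mathbb F_q.$$
The rows of one block have distinct masks, so their corrections are independent. Each is nonzero with probability at most $\varepsilon+t/q\le2t^{-10}$. The expected number of nonzero corrections in a block is thus at most $2\ell/t^6\le u/8$, where $u=\ell/(2^{13}t^4)$.

With probability $1-o(1)$, every block has at most $u/4$ nonzero corrections. On this event, let block $j$ of $Z$ be $(z_j,\hat c_j)$, where $\hat c_j$ stores its corrections as in Lemma 2(b). Otherwise let $Z=0$. This proves (a).

**Shares.** For a row $\rho$ and any string $(z,\hat c)\in\mathbb F_q^{2\ell}$, define the integer
$$V_\rho(z,\hat c)=\Big(A_\rho(z)+b_\rho+\mathrm{maj}\big(\hat c|_{\Gamma(\rho)}\big)\Big)\bmod q.$$
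Here $\mathrm{maj}$ is the value that occurs at least three times, or zero if there is none. The function $V_\rho$ depends on ten symbols and has values in $[0,q-1]$.

On the event above, (2) shows that the owner $j$ of $\rho$ has
$$V_\rho(Z_j)=\bar v_{e,i}+\tau\sigma_{e,i}. \tag{6}$$
The two sides are congruent modulo $q$ and both lie in $[0,q-1]$, so (6) holds over the integers.

**Conversion.** Put $r=23k<t$. For any $i_1,\dots,i_r$, the product $\prod_l(\bar v_{e,i_l}+\tau\sigma_{e,i_l})$ is a polynomial in $\tau$ of degree at most $r$. Taking its $r$th finite difference and using (6) gives
$$r!\prod_{l=1}^r\sigma_{e,i_l}=\sum_{\tau=0}^r(-1)^{r-\tau}\binom r\tau\prod_{l=1}^rV_{(e,\tau,i_l)}\big(Z_{j(e,\tau)}\big), \tag{7}$$
where $j(e,\tau)$ is member $\tau$ of $e$. The right side is a $10r$-local form of weight at most $(2q)^r$.

Now take a term of $\Phi'$, regarded as a function of exactly $k$ symbols of block $e$. Expand it over the at most $t^r$ assignments to these symbols. The indicator of an assignment is a product of $r$ entries of $\sigma_e$, so (7) applies to it. The weight grows by a factor of at most
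$$(2tq)^r\le t^{13r}=t^{299k}.$$
Summing over the terms proves (b). □

**Theorem 3.** *Under Assumption 1 there is a constant $B$ such that the following holds. Fix an integer $g\ge1$, a power of two $t\ge B^g$, and an integer $d\ge t^B$. Put*
$$\gamma=\frac1{d\,t^{B^g}}.$$
*For all large $p$, no $(d,\gamma)$-learner of size $p^{d/t^B}$ uses at most $t^{2^g}d\log p$ examples.*

*Proof.* **Parameters.** Let $J=20a$, $B=2\cdot230^J$ and $L=Jg$. We apply Lemma 5 a total of $L$ times, in $g$ phases of $J$ steps. For $0\le h\le L$, put
$$t_h=t^{2^{\lfloor h/J\rfloor}},\qquad k_h=230^{L-h},$$
and choose a prime $q_h\in[t_h^{11},2t_h^{11}]$. Then $q_{h+1}\le t_h^{23}$ and $23k_{h+1}<t\le t_h$.

Table $Z^h$ will be over $\mathbb F_{q_h}$, with $n_h$ blocks and size $S_h=2n_h\ell_h$. Let $n_0$ be the largest power of two not exceeding $d$, and set
$$P_h=n_h/t_h,\qquad n_{h+1}=P_h^2,\qquad S_{h+1}=t_hS_h.$$
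These are the shapes in Lemma 5.

We check that $P_h\ge t_h$. If a phase starts with $n_h\ge t_h^3$, then $n_{h+1}\ge t_h^4$ and $n_{h+2}\ge t_h^6$, and the block count keeps increasing through the phase. The next phase therefore starts with the same inequality, which holds at $h=0$.

All the lengths $\ell_h$ and $\lambda_h=t_h^4\ell_h/P_h$ are integers if $\ell_0$ is a multiple of a suitable fixed integer. Choose the largest such $\ell_0$ with $n_0q_0^{2\ell_0}\le p$. For large $p$,
$$S_0\ge\frac{d\log p}{24\log t}\ge\frac{4d\log p}{t}.$$
The domain will have size
$$D=S_L=t^{J(2^g-1)}S_0\ge4t^{2^g}d\log p.$$

**The base functions.** Let $Z^L$ list the bits $(1+y_x)/2$. For each $h<L$, draw independent equations $(A^h,w^h)$. Working downwards from $h=L-1$, apply Lemma 5 to $Z^{h+1}$ to obtain $Z^h$ and $b^h$.

Each label $y_x$ is the value at $Z^L$ of a $1$-local form of weight one. Converting this form $L$ times gives a form $\Phi_x$ on tables of the shape of $Z^0$. Since $t_h\le t^{2^h}$, its weight is at most
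$$\prod_{h<L}t_h^{299k_{h+1}}\le t^{\,1.3\sum_{h<L}2^h230^{L-h}}\le t^{2\cdot230^L}\le W:=t^{B^g}.$$
Let $\Phi_{x,j}$ be the sum of its terms on block $j$. For each $j\in[n_0]$ and each string $\zeta\in\mathbb F_{q_0}^{2\ell_0}$, define
$$\phi_{j,\zeta}(x)=\Phi_{x,j}(\zeta)/W\in[-1,1].$$
There are at most $p$ such functions, and we pad with zeros.

**Separation.** With probability $1-o(1)$, all $L$ applications of Lemma 5 succeed. Then
$$\sum_{j=1}^{n_0}\Phi_{x,j}(Z^0_j)=y_x\prod_{h<L}(23k_{h+1})!\qquad\text{for every }x. \tag{8}$$
The average of the $n_0\le d$ functions $\phi_{j,Z^0_j}$ therefore has margin at least $1/(dW)=\gamma$.

**Concealment.** Each value $\phi_{j,\zeta}(x)$ depends on a bounded number of entries of the data $(A^h,b^h)_{h<L}$. All the functions can thus be computed from these data by a circuit of size $p^2$.

By Lemma 3, the pattern at step $h$ is $\varepsilon_h$-expanding for $\varepsilon_h=t_h^{-20}$. It has $N_h=t_h^4S_h/2\ge S_h$ rows. Writing $i=\lfloor h/J\rfloor$ and $E=d/t^B\ge1$, we have
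$$\varepsilon_h^aN_h\ge\frac{S_h}{t_h^J}\ge\frac{t^{J(2^i-1)}S_0}{t^{J2^i}}=\frac{S_0}{t^J}\ge4E\log p. \tag{9}$$

Replace $b^0,b^1,\dots,b^{L-1}$ by independent uniform vectors, one at a time and in this order. Consider the replacement of $b^h$. By Lemma 5(a), the randomness of step $h$ enters the original data only through $(A^h,b^h)$ and, if $h>0$, through $b^{h-1}$. The latter has already been replaced.

Consequently $y$, $Z^{h+1}$ and the data of all other steps are independent of $(A^h,w^h)$. By averaging, they can be fixed inside a distinguishing circuit. The vector $b^h$ is then a fixed vector minus $w^h$. By Assumption 1 and (9), this replacement changes the acceptance probability of any circuit of size $p^{3E}$ on $(\phi,y)$ by $o(1)$.

There are a bounded number of replacements, and after the last one the data are independent of $y$. The pair is therefore $p^{3E}$-concealing, and Lemma 1 completes the proof. □

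**Corollary 1.** *Under Assumption 1 there is a constant $C$ such that the following holds. Fix $K\ge4$, put $\Lambda=(\log K)^C$, and fix $d\ge\Lambda$. For all large $p$, every $(d,2^{-\Lambda}/d)$-learner that uses at most $Kd\log p$ examples has size greater than $p^{d/\Lambda}$.*

*Proof.* Let $g=\lceil\log\log K\rceil$, and let $t$ be the least power of two that is at least $B^g$. Then $t^{2^g}\ge K$. For a suitable $C$, both $t^B$ and $B^g\log t$ are at most $(\log K)^C$. Apply Theorem 3. □

Taking $K$ polynomial in $d$ gives the claim about additive learners in Section 2. Taking $K=2^{d^{1/(2C)}}$ shows that even time $p^{\sqrt d}$ requires $2^{d^{\Omega(1)}}\log p$ examples.

Any fixed polynomial gap already occurs at an inverse polynomial margin.

**Corollary 2.** *Under Assumption 1, for every $k\ge1$ and $\delta\in(0,1)$ there is $k'$ such that the following holds. For all large $d$, and then all large $p$, every $(d,d^{-k'})$-learner that uses at most $d^k\log p$ examples has size greater than $p^{d^{1-\delta}}$.*

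*Proof.* In Theorem 3, fix $g$ with $2^g\ge2kB/\delta$, and let $t$ be the largest power of two not exceeding $d^{\delta/B}$. For large $d$, we have $t\ge B^g$ and $t^{2^g}\ge d^k$. Take $k'=1+B^g$. □

Finally, consider halfspaces on $\{0,1\}^n$ that depend on $k$ variables. They have integer weights of size $k^{O(k)}$, so Winnow (Littlestone, 1988) learns them in polynomial time from $k^{O(k)}\log n$ examples. Exhaustive search needs only $\mathrm{poly}(k)\log n$. The exponential dependence on $k$ cannot be removed efficiently.

**Corollary 3.** *Under Assumption 1 there is $c>0$ such that the following holds. For all large $k$, and then all large $n$, no randomized circuit of size $n^{k^{1/5}}$ learns these halfspaces under every distribution, to error $1/4$ with probability $1/2$, from $2^{k^c}\log n$ examples. The hypothesis may be any circuit.*

*Proof.* Use the construction behind Corollary 1 with
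$$\Lambda=\lfloor k^{1/4}\rfloor,\qquad K=2^{\Lambda^{1/C}},\qquad d=\Lambda^2,\qquad p=\lfloor n/(\Lambda+2)\rfloor.$$
There $W\le2^\Lambda$, so each integer $\Phi_{x,j}(\zeta)+W$ has at most $\Lambda+2$ binary digits. Represent $x$ by the list of all these digits, padded to length $n$.

By (8), with probability $1-o(1)$ the label is a halfspace in at most $d(\Lambda+2)\le k$ of the digits. Forming these vectors from $\phi$, running the learner and evaluating its hypothesis on $[D]$ takes size $n^{O(k^{1/5})}\le p^{2\Lambda}\le p^{2E}$. For $c<1/(4C)$, the learner uses at most $Kd\log p\le D/4$ examples. This contradicts the first part of Lemma 1. □

## 6 CONCLUSION

Under Assumption 1, whether the cost of learning the kernel is additive depends on the available running time. Sparsity makes the cost additive for exhaustive search, and every additive learner needs nearly the same exponent of $p$ in its running time. In polynomial time, the multiplicative bound is exact up to a constant over a polynomial range of sparsities. Neither conclusion is avoided by knowing the input distribution or by outputting a different kind of predictor.

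The results have three limitations. They use hardness on expanding patterns, and we do not know a reduction from uniformly random patterns or from lattice problems. They are asymptotic in $p$, with very large constants. Finally, the recursion of Section 5 loses margin at every step, so it remains open whether the full $\gamma^{-2}\log p$ examples are necessary when $d=\gamma^{-o(1)}$.
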